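\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\la{\lambda}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cE{{\cal E}}
\def\cH{{\cal H}}
\def\cN{{\cal N}}
\def\cR{{\cal R}}
\def\cD{{\cal D}}
\def\fz{f_{\bf z}^\epsilon}
\def\tr{\operatorname{tr}}

\title{\large\textsc{Minimax Rates of Regression with $q$-norm Loss and Threshold for Scalar and Banach-valued Outputs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimax sample error of kernel regression with the $\epsilon$-insensitive $q$-norm loss ($q>1$), assuming only that the outputs are bounded. For outputs in $\RR$, in a Hilbert space or in any $2$-uniformly convex space, we show that for every Mercer kernel it has the order of the largest effective dimension divided by the sample size $T$. For outputs in $L^p$ with $p>2$ it is governed instead by $\ell^p$ leverage scores, and for linear regression in $d$ variables it has the order $(d^{p/2}/T)^{1/(p-1)}$. These orders contain no logarithms, do not depend on $q$ or $\epsilon$, and are attained by the projected regularization scheme. Optimal learning rates follow without a noise condition.
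\end{abstract}

\section{Introduction}
This paper asks how well one can learn with the loss
\[
\psi(r)=\psi_q^\epsilon(r)=(r-\epsilon)_+^q,\qquad q>1,\quad 0\le\epsilon\le\tfrac12,
\]
where $r$ is the norm of the residual, and whether the usual regularization scheme is the best way to do so.

The threshold $\epsilon$ goes back to Vapnik \cite{Vapnik}, who used it with $q=1$ to obtain sparse solutions. Hu and Yao \cite{HY} raised the exponent to $q>1$ to gain convexity. For scalar outputs they derived learning rates from an approximation condition, a noise condition and a bound on covering numbers, without lower bounds. Other results for general losses and scalar outputs can be found in \cite{SC,Kal}. The sharp theory is concentrated on least squares, where optimal rates are known for kernels \cite{CD,SHS,JCO} and the distribution-free error of linear regression has the order $d/T$ \cite{FW,MVZ}. Insensitive losses are also used when the outputs are functions \cite{Laforgue,Lambert}. There the guarantees we know of are stability bounds of order $T^{-1/2}$ for a fixed regularization parameter \cite{Laforgue}.

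We give matching upper and lower bounds for scalar and vector outputs together. Once $q>1$, the exponent and the threshold turn out to have essentially no effect on the order of the error. The order is decided by the kernel and by the geometry of the output space.

Let $X$ be a compact metric space and $E\neq\{0\}$ a separable real Banach space. Let $\rho$ be a Borel probability measure on $X\times\{y\in E:\|y\|\le1\}$ with marginal $\rho_X$, and let ${\bf z}=\{(x_t,y_t)\}_{t=1}^T$ be an independent sample from $\rho$. Put
\[
\ell(u)=\psi(\|u\|),\qquad \cE^\epsilon(f)=\int\ell(f(x)-y)\,d\rho .
\]
We write $\cE$ for $\cE^0$, and $f_q$ for the minimizer of $\cE$ among all measurable functions.

\begin{definition}
Let $p\ge2$. The space $E$ is $p$-uniformly convex with constant $A$ if
\begin{equation}\label{uc}
\tfrac12\big(\|u+v\|^p+\|u-v\|^p\big)\ge\|u\|^p+\|v/A\|^p,\qquad u,v\in E.
\end{equation}
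We call the exponent $p$ tight if $p=2$, or if for all $N$ and $\eta>0$ there are unit vectors $e_1,\dots,e_N\in E$ with
\begin{equation}\label{tight}
\Big\|\sum_kb_ke_k\Big\|\le(1+\eta)\Big(\sum_k|b_k|^p\Big)^{1/p},\qquad b\in\RR^N.
\end{equation}
\end{definition}

\begin{example}
The real line and Hilbert spaces satisfy (\ref{uc}) with $p=2$. For $1<s<\infty$, the spaces $L^s$ and the Schatten classes $S_s$ satisfy it with $p=\max\{2,s\}$ \cite{BCL}. In infinite dimension this exponent is tight, since they contain $\ell^s$ isometrically.
\end{example}

We assume (\ref{uc}) except in Proposition \ref{necessary}. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $q,p,A$ and may change from line to line. The notation $\asymp$ means equality up to such constants.

Let $K\ne0$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\cH_K$. Put $K_x=K(x,\cdot)$ and $\kappa=\max_x\sqrt{K(x,x)}$. Let $W$ be a linear map from $\cH_K$ to centered Gaussian variables with $\EE W(h)^2=\|h\|_K^2$, and let $\zeta$ be standard normal. The hypothesis space $\cH$ is the completion of the finite sums $f=\sum_kh_ku_k$, with $h_k\in\cH_K$ and $u_k\in E$, under the Gaussian norm \cite{vN}
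\[
\|f\|_K^p=\EE\Big\|\sum_kW(h_k)u_k\Big\|^p\Big/\EE|\zeta|^p .
\]
For $E=\RR$ this is $\cH_K$. For a Hilbert space and $p=2$ it is the usual vector-valued space with kernel $K\cdot{\rm Id}$. For $E=\ell^p$ we have $\|f\|_K^p=\sum_k\|f_k\|_K^p$, where $f_k$ are the coordinates of $f$. The norm of $\cH$ inherits (\ref{uc}) by integration. Moreover,
\begin{equation}\label{scalarize}
\langle J,f\rangle\in\cH_K\quad\hbox{and}\quad\|\langle J,f\rangle\|_K\le\|f\|_K\qquad(J\in E^*,\ \|J\|\le1),
\end{equation}
so that $\|f(x)\|\le\kappa\|f\|_K$. The algorithm is
\begin{equation}\label{alg}
\fz=\arg\min_{f\in\cH}\Big\{\frac1T\sum_{t=1}^T\ell(f(x_t)-y_t)+\la\|f\|_K^p\Big\},\qquad\la>0.
\end{equation}
If $\dim\cH_K<\infty$ we also allow $\la=0$, and then take the minimizer of least norm.

\begin{definition}
A projection operator is a measurable map $\pi:E\to E$ such that $\|\pi(u)\|\le2$ and $\|\pi(u)-y\|\le\|u-y\|$ for all $u\in E$ and $\|y\|\le1$.
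\end{definition}

One can always take $\pi(u)=u$ for $\|u\|\le2$ and $\pi(u)=0$ otherwise. For $E=\RR$ one can truncate to $[-1,1]$, and with $p=2$ the function $\pi(\fz)$ is then exactly the estimator of \cite{HY}.

The {\it sample error} of an estimator $\hat f$ and its minimax value are
\[
\cR(\hat f,\rho)=\EE\,\cE^\epsilon(\hat f)-\inf_{f\in\cH}\big\{\cE^\epsilon(f)+\la\|f\|_K^p\big\},\qquad
\cR(T,\la)=\inf_{\hat f}\sup_\rho\cR(\hat f,\rho).
\]
The estimators may be randomized and may take values outside $\cH$.

We begin with $p=2$, where the answer involves a familiar quantity. Let $L_K=\int K_x\otimes K_x\,d\rho_X$. Let $\cN_{\rho_X}(\la)=\tr[L_K(L_K+\la)^{-1}]$ be the effective dimension, and let $\cN^*(\la)$ be its supremum over $\rho_X$.

\begin{theorem}\label{special}
Let $E$ be $2$-uniformly convex and $K$ any Mercer kernel. For all $\rho$, $T$ and $\la>0$,
\begin{equation}\label{oracle}
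\cR(\pi(\fz),\rho)\le C\,\frac{\cN_{\rho_X}(\la)}T .
\end{equation}
For $0<\la\le\kappa^2$ we have
\[
\cR(T,\la)\asymp\sup_\rho\cR(\pi(\fz),\rho)\asymp\min\Big\{1,\frac{\cN^*(\la)}T\Big\}.
\]
\end{theorem}

The constants depend neither on the kernel nor on the dimension of $E$. For $p>2$ a different measure of capacity is needed.

\begin{definition}
Fix $T$ and $\la$. The scores of points $x_1,\dots,x_n\in X$ with weights $\omega_1,\dots,\omega_n\in[0,1]$ are
\[
s_i=\sup\Big\{\omega_i|h(x_i)|^p:\ h\in\cH_K,\ \sum_{j=1}^n\omega_j|h(x_j)|^p+\la T\|h\|_K^p\le1\Big\}.
\]
Points may be repeated. Let $\Lambda^*(T,\la)$ be the supremum of $\sum_is_i^{1/(p-1)}$ over all choices of $n\le T$ points and weights. Let $\Lambda(T,\la)$ be the same supremum with all weights equal to $1$.
\end{definition}

The scores are regularized versions of the sensitivities of \cite{LS}. They lie in $[0,1]$ and involve only scalar functions. Deleting a point does not decrease the other scores.

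\begin{theorem}\label{main}
Let $E$ be $p$-uniformly convex and $K$ any Mercer kernel. Then
\begin{equation}\label{upper}
\sup_\rho\cR(\pi(\fz),\rho)\le C\,\frac{\Lambda^*(T,\la)}T .
\end{equation}
If $p$ is tight and $\la\le\kappa^p$, then
\begin{equation}\label{lower}
\cR(T,\la)\ge c\,\frac{\Lambda(T,\la)}T .
\end{equation}
In (\ref{upper}) one can replace $\Lambda^*$ by $\Lambda$, so that the two bounds match, in each of the following cases:
\begin{itemize}
\item[(a)] $p=2$;
\item[(b)] $\epsilon=0$ and $q\le p$;
\item[(c)] the set $\{K_x:x\in X\}$ is star-shaped about $0$.
\end{itemize}
In all cases $\Lambda^*\le C\Lambda\log(e\kappa^p/\la)$ for $0<\la\le\kappa^p$.
\end{theorem}

\begin{corollary}\label{examples}
Let $p$ be tight. The following orders hold for all $q>1$ and $0\le\epsilon\le\frac12$, and are attained by $\pi(\fz)$.
\begin{itemize}
\item[(i)] For the linear kernel on the unit ball of $\RR^d$,
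\[
\cR(T,0)\asymp\min\big\{1,\ d^{p/2}/T\big\}^{1/(p-1)}.
\]
\item[(ii)] Let $\cH_K$ be the Sobolev space $H^m([0,1]^d)$ with an equivalent norm, where $m>d/2$ is an integer. For $0<\la\le\kappa^p$, with constants depending also on $K$,
\[
\cR(T,\la)\asymp\min\big\{1,\ \la^{-\gamma}/T\big\}^{1/(p-1)},\qquad\gamma=\frac d{d+p(m-d/2)}.
\]
\end{itemize}
\end{corollary}

For example, linear regression reaches a small error $\delta$ with about $d/\delta$ observations if the outputs lie in $L^s$ with $1<s\le2$. If they lie in $L^4$, every method needs about $d^2/\delta^3$.

Learning rates for $f_q$ follow under the approximation condition used in \cite{HY}: for some $0<\beta\le1$,
\begin{equation}\label{app}
\cD(\la):=\inf_{f\in\cH}\big\{\cE(f)-\cE(f_q)+\la\|f\|_K^p\big\}\le\cD_0\la^\beta,\qquad\la>0.
\end{equation}

\begin{corollary}\label{rates}
Assume (\ref{app}). Suppose that $p=2$ and $\cN_{\rho_X}(\la)=O(\la^{-\gamma})$ with $0<\gamma\le1$, or that $K$ and $\gamma$ are as in Corollary \ref{examples}(ii). Take $\la=T^{-1/(\beta(p-1)+\gamma)}$ and $\epsilon\le\frac12\la^\beta$. Then, with $r=\max\{p,q\}$,
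\begin{equation}\label{rate}
c\,\EE\|\pi(\fz)-f_q\|^r_{L^r_{\rho_X}}\le\EE\,\cE(\pi(\fz))-\cE(f_q)=O\Big(T^{-\frac\beta{\beta(p-1)+\gamma}}\Big).
\end{equation}
For the Sobolev kernels, when $p=2$ or $E=\ell^p$, this order of $\cE-\cE(f_q)$ is minimax optimal over the measures satisfying (\ref{app}) with a sufficiently large $\cD_0$.
\end{corollary}

\begin{remark}
Let $E=\RR$ and $p=2$. The capacity condition of \cite{HY} is that the unit ball of $\cH_K$ is covered by $\exp(C_k\delta^{-k})$ balls of radius $\delta$ in $C(X)$. It gives $\gamma=\min\{k,2\}/2$ (see the end of Section 4), so the exponent in (\ref{rate}) is at least $2\beta/(2\beta+k)$. Whatever the noise condition, the exponent for the excess error behind \cite[Theorem 2]{HY} is at most
\[
\min\Big\{\frac{2\beta}{2\beta+k+k\beta},\ \frac{2\beta}{2\beta+q(1-\beta)}\Big\}.
\]
The second restriction comes from the supremum norm of the function that approximates $f_q$. It also affects the general oracle inequality of \cite[Chapter 7]{SC}. Corollary \ref{rates} removes it.
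\end{remark}

\begin{remark}
The upper bound builds on the leave-one-out analysis of truncated least squares \cite{FW,MVZ} and on the use of gradient-weighted curvature for exp-concave losses \cite{KL}. The exponent $1/(p-1)$ is known from stability bounds for uniformly convex penalties \cite{LLNT}. Closest to Corollary \ref{examples}(i) is the work of Woodruff and Yasuda \cite{WY}. They show that, up to logarithms, $d^{p/2}/\delta^{p-1}$ suitably sampled and reweighted rows suffice to solve a given multiple $\ell^p$ regression problem to relative error $\delta$, and that this is nearly tight. Our upper bound uses an unweighted sample from an unknown measure. Our lower bound applies to every kernel and to every estimator, linear in $x$ or not.
\end{remark}

\begin{remark}
Our bounds hold in expectation. Markov's inequality gives (\ref{rate}) with confidence $1-\delta$ at the cost of a factor $1/\delta$; we do not obtain the logarithmic dependence on $\delta$ of \cite{HY}. Outside cases (a)--(c), Theorem \ref{main} leaves a logarithmic gap for general kernels. The gap is absent in Corollary \ref{examples}.
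\end{remark}

\section{Curvature and Comparison Theorem}
The loss $\ell$ is flat on a ball when $\epsilon>0$, and flat to high order at $0$ when $q$ is large. The next lemma shows that it is nevertheless curved in every direction in proportion to its slope. For a subgradient $g\in\partial\ell(u)$ write
\[
B(v)=\ell(u+v)-\ell(u)-\langle g,v\rangle\ge0 .
\]

\begin{lemma}\label{curv}
For each $L\ge1$ there is $c_L>0$, depending only on $L,q,p,A$, such that for $\|u\|\le3$ and $\|v\|\le L$,
\begin{equation}\label{curva}
B(v)\ge c_L\|g\|\,\|v\|^p .
\end{equation}
If $\epsilon=0$, then also
\begin{equation}\label{curvb}
B(v)\ge c_L\|v\|^{\max\{p,q\}} .
\end{equation}
\end{lemma}

\begin{proof}
In this proof constants may depend on $L$. Put $r=\|u\|$, $r'=\|u+v\|$ and $w=\|g\|=\psi'(r)$. For (\ref{curva}) we may assume $w>0$. Then $g=wJ$, where $\|J\|=1$ and $\langle J,u\rangle=r$. Let $\theta=u/r$ and $\theta'=(u+v)/r'$, with $\theta'=\theta$ if $r'=0$. We split $B$ into a radial and an angular part:
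\[
B(v)=\big[\psi(r')-\psi(r)-w(r'-r)\big]+wr'\big[1-\langle J,\theta'\rangle\big].
\]
With $\alpha=(q-1)/(L+3)$, the function $\psi'(t)e^{-\alpha t}$ is nondecreasing on $[0,L+3]$. Hence $|\psi'(t)-w|\ge cw|t-r|$ on this interval, and the radial part is at least $cw(r'-r)^2$. For the angular part, (\ref{uc}) gives
\[
1-\langle J,\theta'\rangle\ge2\Big(1-\Big\|\frac{\theta+\theta'}2\Big\|\Big)\ge\frac2p\Big\|\frac{\theta-\theta'}{2A}\Big\|^p .
\]
Since $v=(r'-r)\theta+r'(\theta'-\theta)$ and $p\ge2$, we have
\[
\|v\|^p\le C\big((r'-r)^2+r'\|\theta-\theta'\|^p\big).
\]
This proves (\ref{curva}).

Now let $\epsilon=0$. There is $L_0$ depending only on $q$ such that $\|v\|\ge L_0r$ implies
\[
B(v)\ge(\|v\|-r)^q-r^q-qr^{q-1}\|v\|\ge\tfrac12\|v\|^q,
\]
which gives (\ref{curvb}). If $\|v\|<L_0r$, homogeneity and (\ref{curva}) at $u/r$ give $B(v)\ge cr^{q-p}\|v\|^p$. We conclude from $r\le3$ when $q\le p$, and from $r>\|v\|/L_0$ when $q>p$.
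\end{proof}

The penalty has a similar property. If $\xi$ is a subgradient of $\|\cdot\|_K^p$ at $f$, then (\ref{uc}) with $u=f+h/2$ and $v=h/2$ yields
\begin{equation}\label{pen}
\|f+h\|_K^p-\|f\|_K^p-\langle\xi,h\rangle\ge2(2A)^{-p}\|h\|_K^p .
\end{equation}

Since $E$ is reflexive and strictly convex, $f_q$ exists and is unique almost everywhere. Also $\|f_q(x)\|\le2$, because $0$ is a better prediction than any vector of norm greater than $2$. Lemma \ref{curv} gives a comparison theorem that needs no noise condition.

\begin{theorem}\label{comparison}
Let $r=\max\{p,q\}$. Every measurable $f$ with $\sup_x\|f(x)\|\le2$ satisfies
\[
\|f-f_q\|^r_{L^r_{\rho_X}}\le C\big(\cE(f)-\cE(f_q)\big).
\]
\end{theorem}

\begin{proof}
Put $\bar f=(f+f_q)/2$. Apply (\ref{curvb}) at $u=\bar f(x)-y$ with $v=\pm(f(x)-f_q(x))/2$. Adding the two inequalities and integrating gives
\[
c\|f-f_q\|_{L^r_{\rho_X}}^r\le\cE(f)+\cE(f_q)-2\cE(\bar f).
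\]
It remains to use $\cE(\bar f)\ge\cE(f_q)$.
\end{proof}

Take $X$ to be a single point, $\la=\epsilon=0$ and $q\le p=2$. Theorems \ref{main} and \ref{comparison} then show that the vector $f_q$ can be estimated with mean square error $O(1/T)$. This property characterizes $2$-uniform convexity.

\begin{proposition}\label{necessary}
Let $1<q\le2$, let $X$ be a single point, and let $E$ be reflexive and strictly convex. Suppose there are estimators with $\EE\|\hat f-f_q\|^2\le C'/T$ for all $\rho$ and $T$. Then $E$ is $2$-uniformly convex.
\end{proposition}

\begin{proof}
We may assume $\dim E\ge2$. Let $u+v$ and $u-v$ be unit vectors with $0<t=\|v\|\le1/12$, and put $\delta=1-\|u\|>0$. We show that $\delta\ge c't^2$, with $c'$ depending only on $C'$. This says that the modulus of convexity has power type $2$, which is equivalent to (\ref{uc}) with $p=2$ \cite{BCL}.

We may assume $w=\delta/t^2\le1$. Let $\rho_\pm$ give mass $(1-w)/2$ to each of $u$ and $-u$, mass $w(1\pm4t)/2$ to $v/t$, and mass $w(1\mp4t)/2$ to $-v/t$. Under $\rho_+$,
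\[
\cE(v)-\cE(0)\le2\delta+wt^2-4wt^2=-\delta .
\]
Choosing opposite subgradients for opposite atoms, we also get $\cE(b)-\cE(0)\ge-8wt\|b\|$ for every $b\in E$. So the target of $\rho_+$ has norm at least $t/8$. The target of $\rho_-$ is its negative.

The Kullback--Leibler divergence between $\rho_+$ and $\rho_-$ is at most $64\delta$. For $T=\lfloor1/(128\delta)\rfloor\ge1$, Pinsker's inequality bounds the total variation distance between the two sample laws by $1/2$. Under one of them the error is therefore at least $t/8$ with probability at least $1/4$. Hence $t^2/256\le C'/T\le256C'\delta$.
\end{proof}

\section{Leave-one-out Decomposition and Sample Error}
From now on we write $a=1/(p-1)\in(0,1]$. Let $\bar\ell=\min\{\ell,\psi(3)\}$. This function is bounded and Lipschitz, and the definition of $\pi$ gives
\begin{equation}\label{trunc}
\ell(\pi(u)-y)\le\bar\ell(u-y),\qquad\|y\|\le1 .
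\end{equation}
Fix $\la>0$ and $T+1$ observations. Put
\[
\ell_j(f)=\ell(f(x_j)-y_j),\qquad F(f)=\sum_{j=1}^{T+1}\ell_j(f)+\la T\|f\|_K^p .
\]
Let $f^*$ minimize $F$ and let $f^i$ minimize $F-\ell_i$. Thus $f^i$ is the output of (\ref{alg}) on the sample without the $i$th observation.

\begin{lemma}\label{loo}
There are weights $\omega_1,\dots,\omega_{T+1}\in[0,1]$ whose scores satisfy
\[
\bar\ell(f^i(x_i)-y_i)\le\ell_i(f^*)+Cs_i^a,\qquad i=1,\dots,T+1 .
\]
If $\epsilon=0$ and $q\le p$, the weights can be taken in $\{0,1\}$.
\end{lemma}

\begin{proof}
Let $u_j=f^*(x_j)-y_j$. All terms of $F$ are convex and continuous. By the sum rule there are $g_j\in\partial\ell(u_j)$ and a subgradient $\xi$ of $\|\cdot\|_K^p$ at $f^*$ such that
\begin{equation}\label{foc}
\sum_j\langle g_j,h(x_j)\rangle+\la T\langle\xi,h\rangle=0,\qquad h\in\cH .
\end{equation}
Let $B_j$ be the function $B$ associated with $u_j$ and $g_j$, and let $I=\{j:\|u_j\|\le3\}$. For $j\in I$ put $\omega_j=\|g_j\|/\psi'(3)$, or $\omega_j=1$ if $\epsilon=0$ and $q\le p$. For $j\notin I$ put $\omega_j=0$.

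If $i\notin I$, then $\ell_i(f^*)\ge\psi(3)$ and there is nothing to prove. Let $i\in I$ and $b=\min\{1,\|f^i(x_i)-f^*(x_i)\|\}$. Since $\bar\ell$ is bounded and Lipschitz,
\[
\bar\ell(f^i(x_i)-y_i)-\ell_i(f^*)\le Cb .
\]
So it suffices to show $b\le Cs_i^a$, and we may assume $b>0$.

Choose $t\in(0,1]$ so that $h=t(f^i-f^*)$ has $\|h(x_i)\|=b$. By convexity, $(F-\ell_i)(f^*+h)\le(F-\ell_i)(f^*)$. Expanding this with (\ref{foc}) and (\ref{pen}) gives
\begin{equation}\label{basic}
\sum_{j\ne i}B_j(h(x_j))+c\la T\|h\|_K^p\le\langle g_i,h(x_i)\rangle\le\psi'(3)\,\omega_ib .
\end{equation}
In particular $\omega_i>0$, and every $B_j(h(x_j))$ with $j\neq i$ is at most $q3^{q-1}$.

For $j\in I$ we have $B_j(v)\ge(\|v\|-4)_+^q-3^q-q3^{q-1}\|v\|$. As $q>1$, it follows that $\|h(x_j)\|\le L$ for all $j\in I$, where $L$ depends only on $q$. Lemma \ref{curv} now applies and gives $B_j(h(x_j))\ge c\,\omega_j\|h(x_j)\|^p$. Inserting this in (\ref{basic}) and using $b^p\le b$ for the $i$th term, we obtain
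\[
\sum_j\omega_j\|h(x_j)\|^p+\la T\|h\|_K^p\le C\omega_ib .
\]
Take $J\in E^*$ with $\|J\|=1$ and $\langle J,h(x_i)\rangle=b$. By (\ref{scalarize}) and the definition of $s_i$, applied to the scalar function $\langle J,h\rangle$, we get $\omega_ib^p\le Cs_i\,\omega_ib$. Hence $b\le Cs_i^a$.
\end{proof}

When $\epsilon>0$, a point inside the tube around $f^*$ has weight zero. So only support vectors contribute to the bound.

Now draw the $T+1$ observations from $\rho$. For each $i$, the left side in Lemma \ref{loo} has expectation $\EE\int\bar\ell(\fz(x)-y)\,d\rho$. Also $\sum_i\ell_i(f^*)\le F(f)$ for every fixed $f\in\cH$. Averaging over $i$ and using (\ref{trunc}), we get the following estimate.

\begin{corollary}\label{sample}
For $\la>0$ and every $f\in\cH$,
\[
\EE\,\cE^\epsilon(\pi(\fz))\le\EE\int\bar\ell(\fz(x)-y)\,d\rho\le\cE^\epsilon(f)+\la\|f\|_K^p+\frac C{T+1}\,\EE\sum_{i=1}^{T+1}s_i^a ,
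\]
where $s_i$ are the scores of Lemma \ref{loo}.
\end{corollary}

\section{Estimating Minimax Error by Thinning}
A natural attempt at a lower bound is to put random labels on points with large total score. It fails, because an estimator that memorizes its sample gains more than any function in $\cH$ does. We therefore keep a point with probability about $s_i$ and give it about $1/s_i$ different labels. On average this preserves the mass and the interactions between points, and it makes memorization of little use.

A {\it system} is a finite family of points $x_i\in X$, integers $M_i\ge1$ and functions $h_i\in\cH_K$ with $h_i(x_i)=1$. We associate with it the numbers
\[
t_i=M_i^{-a},\qquad N=\sum_iM_i,\qquad G=\sum_iM_it_i,\qquad V_j=\sum_it_i|h_i(x_j)|^p .
\]
Note that $M_it_i^p=t_i$. We call the system {\it $C_0$-admissible} if
\begin{equation}\label{adm}
\max_jV_j\le C_0,\qquad\sum_jM_jV_j+\la N\sum_it_i\|h_i\|_K^p\le C_0G .
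\end{equation}

Make $M_i$ copies of the index $i$. Number all copies by $k=1,\dots,N$, and let $i(k)$ be the index of copy $k$. If $p>2$, take unit vectors $e_k$ as in (\ref{tight}). If $p=2$, let all $e_k$ be the same unit vector. For $\sigma\in\{-1,1\}^N$, let $\rho_\sigma$ be the uniform measure on the $N$ pairs $(x_{i(k)},\sigma_ke_k)$. We write $\EE_\sigma$ for the average over $\sigma$.

\begin{lemma}\label{hard}
Let $p$ be tight. There are $H\ge1$ and $c_1>0$, depending only on $C_0,q,p,A$, with the following property. For every $C_0$-admissible system with $N\ge HT$, and with $\eta$ in (\ref{tight}) small enough if $p>2$, every estimator satisfies
\[
\EE_\sigma\cR(\hat f,\rho_\sigma)\ge c_1G/N .
\]
\end{lemma}

\begin{proof}
In this proof constants may depend on $C_0$, but not on $H$.

We first construct a good function in $\cH$. For $0<b\le\frac14$ put
\[
f_\sigma=b\sum_k\sigma_kt_{i(k)}h_{i(k)}e_k .
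\]
At a copy $k$ of the index $j$,
\[
\sigma_ke_k-f_\sigma(x_j)=\sigma_k(1-bt_j)e_k-bR_k,\qquad R_k=\sum_{l\ne k}\sigma_lt_{i(l)}h_{i(l)}(x_j)e_l .
\]
The $p$th powers of the absolute values of the coefficients of $R_k$ sum to at most $V_j$. We claim that
\begin{equation}\label{good}
\begin{aligned}
\EE_\sigma\,\ell(f_\sigma(x_j)-\sigma_ke_k)&\le\psi(1-bt_j)+Cb^pV_j,\\
\EE_\sigma\|f_\sigma\|_K^p&\le b^p\sum_it_i\|h_i\|_K^p .
\end{aligned}
\end{equation}
For $p>2$ these bounds hold up to errors that tend to $0$ with $\eta$. Since $\eta$ is chosen after the system, we may compute with $\eta=0$. The residual then has norm at most
\[
\big((1-bt_j)^p+b^pV_j\big)^{1/p}\le1-bt_j+Cb^pV_j .
\]
The first bound follows because $V_j\le C_0$. The second follows from (\ref{tight}) and the definition of the norm of $\cH$.

For $p=2$ the problem is scalar, and $R_k$ is centered and independent of $\sigma_k$. For $r\in[\frac34,1]$ and $z\in\RR$,
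\[
\psi(|r+z|)\le\psi(r)+\psi'(r)z+C\big(z^2+|z|^{\max\{2,q\}}\big).
\]
The first bound follows from Khintchine's inequality and $V_j\le C_0$. The second follows from the orthogonality of the signs.

Since $\epsilon\le\frac12$, we have $\psi(1-bt_j)\le\psi(1)-cbt_j$. Summing (\ref{good}) over the copies and using (\ref{adm}), we find
\begin{equation}\label{comparator}
\EE_\sigma\big[\cE^\epsilon(f_\sigma)+\la\|f_\sigma\|_K^p\big]\le\psi(1)-(cb-Cb^p)\frac GN\le\psi(1)-2c_1\frac GN
\end{equation}
for a small constant $b$. Here and below $\cE^\epsilon$ refers to $\rho_\sigma$.

We now bound the error of an arbitrary estimator. Replacing $\hat f$ by $\pi(\hat f)$, we may assume $\|\hat f(x)\|\le2$. Choose $J_k\in E^*$ with $\|J_k\|=\langle J_k,e_k\rangle=1$. Lemma \ref{curv} at $u=-\sigma_ke_k$ gives
\begin{equation}\label{atom}
\ell(v-\sigma_ke_k)\ge\psi(1)-\psi'(1)\sigma_k\langle J_k,v\rangle+c\|v\|^p,\qquad\|v\|\le2 .
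\end{equation}

Generate the sample by drawing $T$ copies independently and uniformly. Let $O_i$ be the set of copies of $i$ that are drawn, so that $\EE|O_i|\le TM_i/N\le M_i/H$. Given the draws, the signs of the other copies are independent of $\hat f$. Their linear terms in (\ref{atom}) therefore have mean zero. Put $Z_i=\sum_{k\in O_i}\sigma_kJ_k$ and $p'=p/(p-1)$. Summing (\ref{atom}) with $v=\hat f(x_{i(k)})$ gives
\begin{align*}
N\big(\psi(1)-\EE_\sigma\EE\,\cE^\epsilon(\hat f)\big)
&\le\sum_i\EE_\sigma\EE\sup_{r\ge0}\big\{\psi'(1)\|Z_i\|r-cM_ir^p\big\}\\
&\le C\sum_it_i\,\EE_\sigma\EE\|Z_i\|^{p'} .
\end{align*}
The dual form of (\ref{uc}) \cite{BCL} states that
\[
\tfrac12\big(\|J+J'\|^{p'}+\|J-J'\|^{p'}\big)\le\|J\|^{p'}+\|AJ'\|^{p'},\qquad J,J'\in E^* .
\]
By induction, $\EE_\sigma\|Z_i\|^{p'}\le C|O_i|$ for fixed draws. Consequently
\[
\EE_\sigma\EE\,\cE^\epsilon(\hat f)\ge\psi(1)-\frac CH\cdot\frac GN .
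\]
Take $H\ge C/c_1$ and compare with (\ref{comparator}).
\end{proof}

\begin{lemma}\label{thin}
Let $\la\le\kappa^p$. There is $C_0$, depending only on $p$, such that for every $H\ge1$ some $C_0$-admissible system satisfies
\[
HT\le N\le(H+C_0)T,\qquad G\ge\Lambda(T,\la)/64 .
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda(T,\la)$. Repeat $T$ times a point $x$ with $K(x,x)=\kappa^2$. The function $K_x/\kappa^2$ shows that each score is at least $1/(2T)$. Hence
\begin{equation}\label{floor}
\Lambda\ge T(2T)^{-a}.
\end{equation}

Choose at most $T$ points with unit weights and $\sum_is_i^a\ge\Lambda/2$. By (\ref{floor}), the indices with $s_i<4^{1-p}/(2T)$ contribute at most $\Lambda/4$ to this sum. Let $I$ be the set of the other indices. For $i\in I$ put $M_i=\lceil1/s_i\rceil$, so that $M_i\le2/s_i\le4^pT$. Then
\[
\Gamma:=\sum_{i\in I}t_i\ge\Lambda/8 .
\]
By the definition of $s_i$ there are functions $h_i$ with
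\[
h_i(x_i)=1,\qquad\sum_j|h_i(x_j)|^p+\la T\|h_i\|_K^p\le2M_i .
\]

Keep each $i\in I$ independently with probability $1/M_i$. Let $N,G,V_j$ refer to the retained system, and put
\[
Q=\sum_jM_jV_j+\la T\sum_it_i\|h_i\|_K^p ,
\]
with sums over the retained indices. By independence,
\[
\EE Q=\sum_{i\in I}\frac{t_i}{M_i}\Big(M_i+\sum_{j\in I\setminus\{i\}}|h_i(x_j)|^p+\la T\|h_i\|_K^p\Big)\le3\Gamma .
\]
Let $C_1=2(4^p+1)$. Given that $i$ is retained, the mean of $N$ is at most $M_i+T\le C_1T/2$. Markov's inequality gives $\EE[G\,{\bf 1}_{N\le C_1T}]\ge\Gamma/2$. So $G\,{\bf 1}_{N\le C_1T}-Q/12\ge\Gamma/4$ for some outcome. For this outcome,
\[
N\le C_1T,\qquad G\ge\Gamma/4,\qquad Q\le12G .
\]

Next delete the indices $j$ with $V_j>24$. Their multiplicities sum to at most $Q/24\le G/2$, and $t_j\le1$. So $G$ loses at most half of its value, while $N$, $Q$ and the $V_j$ do not increase. We now have $G\ge\Lambda/64$, $Q\le24G$ and $\max_jV_j\le24$.

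Finally multiply every $M_i$ by $L=\lceil HT/N\rceil$. The new value of $N$ lies in $[HT,(H+C_1)T]$. The numbers $t_i$ and $V_j$ are multiplied by $L^{-a}\le1$. The three quantities $G$, $\sum_jM_jV_j$ and $\la N\sum_it_i\|h_i\|_K^p$ are multiplied by $L^{1-a}\ge1$. Before this step the last two had sum at most $C_1Q\le24C_1G$. Thus (\ref{adm}) holds with $C_0=24C_1$.
\end{proof}

\noindent{\it Proof of Theorem \ref{main}.}
Lemmas \ref{hard} and \ref{thin} give (\ref{lower}).

For (\ref{upper}) with $\la>0$, split the $T+1$ points in Corollary \ref{sample} into two nonempty groups. Passing to a group does not decrease the scores, so $\sum_is_i^a\le2\Lambda^*$. In case (b) the weights are $0$ or $1$, and the sum is at most $2\Lambda$.

If $\dim\cH_K<\infty$, let $\la\downarrow0$. Since $\cH$ is uniformly convex, the solutions of (\ref{alg}) converge in norm to the minimizer of least norm. The scores for $\la>0$ are bounded by those for $\la=0$. As $\bar\ell$ is bounded and continuous, the bound on the middle term of Corollary \ref{sample} passes to the limit. This settles $\la=0$.

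For $p=2$ and $\la>0$, put $S_\omega=\sum_j\omega_jK_{x_j}\otimes K_{x_j}$. Then
\begin{equation}\label{trace}
s_i=\omega_i\langle K_{x_i},(S_\omega+\la T)^{-1}K_{x_i}\rangle_K,\qquad\sum_is_i=\tr\big[S_\omega(S_\omega+\la T)^{-1}\big].
\end{equation}
The trace increases with $S_\omega$. For $\la=0$ the sum of the scores is the rank of $S_\omega$, which also increases. So $\Lambda^*=\Lambda$ in case (a). In case (c), a point $x$ with weight $\omega$ can be replaced by a point $x'$ of weight $1$ with $K_{x'}=\omega^{1/p}K_x$. Again $\Lambda^*=\Lambda$.

In general, group the points according to $\omega_i\in(2^{-j},2^{1-j}]$, $j\ge1$. The score of a point in group $j$ is at most twice its score computed within that group, with unit weights and with $2^j\la$ in place of $\la$. Therefore
\[
\Lambda^*(T,\la)\le2\sum_{j\ge1}\Lambda(T,2^j\la).
\]
At most $\log_2(\kappa^p/\la)$ terms have $2^j\la\le\kappa^p$, and each is at most $\Lambda(T,\la)$. Each remaining term is at most $T(\kappa^p/(2^j\la T))^a$. By (\ref{floor}) their sum is at most $C\Lambda(T,\la)$. \qed

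\medskip\noindent{\it Proof of Theorem \ref{special}.}
The function $S\mapsto\tr[S(S+\la T)^{-1}]$ is increasing and concave on positive trace class operators. Replace the weights in (\ref{trace}) by $1$ and apply Jensen's inequality. This bounds $\EE\sum_is_i$ in Corollary \ref{sample} by $\cN_{\rho_X}(\la T/(T+1))\le2\cN_{\rho_X}(\la)$, and (\ref{oracle}) follows.

By (\ref{trace}), $\Lambda\le\min\{T,\cN^*(\la)\}$. In view of Theorem \ref{main}, it remains to show that $\Lambda\le T/2$ implies $\cN^*(\la)\le3\Lambda$. We use an exchange argument in the spirit of \cite{KW}.

Choose $x_1,\dots,x_T$ maximizing $\det({\rm Id}+S/(\la T))$, where $S=\sum_jK_{x_j}\otimes K_{x_j}$. Some $i$ has $s_i\le\Lambda/T\le\frac12$. Let $U=S+\la T-K_{x_i}\otimes K_{x_i}$. Replacing $x_i$ by any $x\in X$ cannot increase the determinant, so
\[
\langle K_x,(S+\la T)^{-1}K_x\rangle_K\le\langle K_x,U^{-1}K_x\rangle_K\le\langle K_{x_i},U^{-1}K_{x_i}\rangle_K=\frac{s_i}{1-s_i}\le\frac{2\Lambda}T .
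\]
With $\hat L=S/T$, every marginal $\rho_X$ therefore satisfies
\[
\cN_{\rho_X}(\la)\le\tr\big[(L_K+\hat L)(L_K+\hat L+\la)^{-1}\big]\le\tr\big[(L_K+\hat L)(\hat L+\la)^{-1}\big]\le3\Lambda .
\]
This completes the proof. \qed

\medskip\noindent{\it Proof of Corollary \ref{examples}.}
Suppose that the scores of any $n\le T$ weighted points sum to at most $\Sigma$. By concavity, $\Lambda^*/T\le\min\{1,\Sigma/T\}^a$. For the upper bounds we thus only need to estimate $\Sigma$.

(i) For any $d$-dimensional function space one can take $\Sigma=d^{p/2}$. This is a known consequence of \cite{Lewis}, and we include a short proof. The vectors $z=(\omega_j^{1/p}h(x_j))_j$ form a space of dimension at most $d$. Let $\la=0$ and $\Sigma_0=\sum_js_j$, and equip this space with the Euclidean norm
\[
|z|^2=\sum_js_j^{1-2/p}z_j^2 .
\]
The vector attaining $s_i$ has $\|z\|_{\ell^p}\le1$, so $|z|^2\le\Sigma_0^{1-2/p}$ by H\"older's inequality. It also has $s_i^{1-2/p}z_i^2=s_i$. Hence the $i$th Euclidean leverage score $\sup_zs_i^{1-2/p}z_i^2/|z|^2$ is at least $s_i/\Sigma_0^{1-2/p}$. These leverage scores sum to at most $d$, which gives $\Sigma_0^{2/p}\le d$.

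For the lower bound, draw $D=\min\{T,\lfloor d^{p/2}\rfloor\}$ independent uniform unit vectors $x_i$, and repeat each $\lfloor T/D\rfloor$ times. We have $\EE|\langle x_i,x_j\rangle|^p\le Cd^{-p/2}$ for $i\ne j$. The function $\langle x_i,\cdot\rangle$ therefore shows that $\EE[1/s_i]\le CT/D$. Jensen's inequality gives $\EE s_i^a\ge c(D/T)^a$, and so $\Lambda\ge cT(D/T)^a$.

(ii) Here constants may depend on $K$. Divide $[0,1]^d$ into $l^d$ equal cubes. Let $h$ satisfy the constraint in the definition of the scores, so that $\|h\|_K^p\le1/(\la T)$. By the Bramble--Hilbert lemma, on each cube there is a polynomial $P$ of degree less than $m$ with
\[
\sup|h-P|^p\le\delta:=\frac{C\,l^{-p(m-d/2)}}{\la T}.
\]
Suppose that the cube contains $n'$ of the points. Let $\tilde s_i$ be their unregularized scores for the space of such polynomials. By (i), $\sum_i\tilde s_i\le C$. Then
\[
\omega_i|h(x_i)|^p\le C\Big(\tilde s_i\sum_{j\ \rm in\ the\ cube}\omega_j|P(x_j)|^p+\delta\Big)\le C\big(\tilde s_i(1+n'\delta)+\delta\big).
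\]
The right side does not depend on $h$, so it bounds $s_i$. Summing over all points gives $\Sigma\le C(l^d+l^{-p(m-d/2)}/\la)$. For $l^d\asymp\la^{-\gamma}$ this is at most $C\la^{-\gamma}$.

For the lower bound, choose $l$ with $D=l^d\le T$ and $D\asymp\min\{T,\la^{-\gamma}\}$. Repeat the center $x_i$ of each cube $\lfloor T/D\rfloor$ times. Let $h_i$ be a smooth bump supported in that cube, with
\begin{equation}\label{bump}
h_i(x_i)=1,\qquad\|h_i\|_K^p\le Cl^{p(m-d/2)}=CD^{1/\gamma-1}.
\end{equation}
Then $1/s_i\le(T/D)(1+C\la D^{1/\gamma})\le CT/D$. Again $\Lambda\ge cT(D/T)^a$. \qed

\medskip\noindent{\it Proof of Corollary \ref{rates}.}
We have $\psi_q^\epsilon\le\psi_q^0$ everywhere, and $\psi_q^0\le\psi_q^\epsilon+q3^{q-1}\epsilon$ on $[0,3]$. Hence
\[
\EE\,\cE(\pi(\fz))-\cE(f_q)\le\cD(\la)+\cR(\pi(\fz),\rho)+q3^{q-1}\epsilon .
\]
By (\ref{oracle}), or by the upper bound in Corollary \ref{examples}(ii), the middle term is $O((\la^{-\gamma}/T)^a)=O(\la^\beta)$. Together with Theorem \ref{comparison} this proves (\ref{rate}).

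For the optimality claim, take $\epsilon=0$ and let constants depend on $K$. Use the points and bumps of (\ref{bump}) with $D\le T$ and $D\asymp\la^{-\gamma}$. Put $t=(D/T)^a\asymp\la^\beta$. We construct measures on which every estimator has average excess error at least $ct$. Each of them will satisfy $\cE(0)-\cE(f_q)\le Ct$, and $f_q$ will agree $\rho_X$-almost everywhere with some $f\in\cH$ with $\|f\|_K^p\le Ct/\la$. Comparing with $0$ and with $f$ then gives, for all $\la'>0$,
\[
\cD(\la')\le C\la^\beta\min\{1,\la'/\la\}\le C\la'^{\,\beta},
\]
which is (\ref{app}).

Let $p=2$ and fix a unit vector $e$. Let $\rho_X$ be uniform on the $D$ points. At $x_i$ let $y=\pm e$ with probabilities $(1\pm\sigma_i\tau)/2$, where $\sigma_i\in\{-1,1\}$ and $\tau=\sqrt t/4$. Applying a norming functional of $e$ reduces the problem to $E=\RR$. There
\[
f_q(x_i)=\sigma_i\tanh\Big(\frac{\operatorname{artanh}\tau}{q-1}\Big),\qquad\cE(0)-\cE(f_q)\asymp\tau^2 .
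\]
The bumps have disjoint supports, so $f=\sum_if_q(x_i)h_i$ has $\|f\|_K^2\le C\tau^2D^{1/\gamma}\le Ct/\la$. By convexity, a prediction of the wrong sign at $x_i$ is no better than $0$. Changing one $\sigma_i$ changes the sample law by at most $4\tau^2T/D=\frac14$ in Kullback--Leibler divergence. Assouad's lemma \cite{Tsy} now gives average excess error at least $ct$.

Let $E=\ell^p$ with $p>2$, and let $e_k$ be the coordinate vectors. Give each point the multiplicity $M=\lceil HT/D\rceil$. By (\ref{bump}) this system is $C_0$-admissible with $C_0$ independent of $H$. Lemma \ref{hard} then gives average excess error at least $c_1M^{-a}\ge ct$. By symmetry and uniqueness, $f_q(x_i)=\tau\sum_{i(k)=i}\sigma_ke_k$ for a number $\tau$. From (\ref{atom}),
\[
0\le\cE(0)-\cE(f_q)\le q\tau-cM|\tau|^p .
\]
Thus $0\le\tau\le Ct$ and $\cE(0)-\cE(f_q)\le Ct$. Finally, $f=\sum_if_q(x_i)h_i$ satisfies $\|f\|_K^p\le CM\tau^pD^{1/\gamma}\le Ct/\la$. \qed

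\medskip
It remains to justify the value of $\gamma$ in Remark 1. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $L_K$. In $L^2_{\rho_X}$, the unit ball of $\cH_K$ contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it at radius $\sqrt{\mu_j}/2$ takes at least $2^j$ balls. The covering condition therefore gives $\mu_j=O(j^{-2/k})$, and so $\cN_{\rho_X}(\la)=O(\la^{-k/2})$ for $k<2$. For $k\ge2$ we use $\cN_{\rho_X}(\la)\le\kappa^2/\la$.

\end{document}
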